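# Globally gentle learning of quantum states without entangled measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement of $n$ copies of a quantum state is globally gentle if it leaves their joint state almost unchanged. The known informative measurements of this kind entangle the copies, and product measurements provably fail. We show that single-copy measurements with classical feedback suffice when gentleness is required on average over the outcome. For pure states in any fixed dimension, accuracy $\epsilon$ and global gentleness $\alpha$ need $\Theta(\alpha^{-2}\epsilon^{-2}+\alpha^{-4})$ copies. For $\epsilon\le\alpha/\sqrt d$ the rate is $\Theta(d^2\alpha^{-2}\epsilon^{-2})$, and entangled measurements do no better. For mixed states the task is impossible if the whole measurement record is kept, but possible if the positions of the disturbed copies are forgotten. Up to logarithms, the rate is then unchanged for qubits and equals $\alpha^{-4}\epsilon^{-2}$ in every fixed dimension $d\ge3$. Our tools are a reversible filter measurement and a new data-processing inequality for adaptive local measurements. They also determine the copy complexity of cloning by local operations and classical communication.

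## 1 Introduction

Learning an unknown quantum state normally uses up the copies that are measured. A gentle measurement, in the sense of Aaronson and Rothblum [AR19], returns a classical outcome together with a state within distance $\alpha$ of its input. For an input $\rho^{\otimes n}$ this can be asked of each copy or of the sample as a whole. Only the second, global, guarantee allows the whole sample to be passed to a later experiment as though it had never been measured.

Butucea, Johannes and Stein [BJS25] introduced the local notion because the known globally gentle measurements act coherently on all copies. They found the rate $1/(\alpha^2\epsilon^2)$ for locally gentle learning of qubits, and later treated higher dimensions [BJS26a, BJS26b]. They also observed that the disturbances of a product measurement add up, so that it cannot be both informative and globally gentle. This suggests that global gentleness requires entangling operations. Adaptive measurements were left for future work.

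In this paper we show that entangling operations are not required. The copies may sit in different laboratories that only exchange classical messages. The laboratories can still estimate the state consistently while the fidelity of the entire sample with $\rho^{\otimes n}$ tends to one. In every fixed dimension we determine the number of copies needed, up to constants for pure states and up to logarithms for mixed states. We depart from the setting of the impossibility result in two ways: measurements are adaptive, and the disturbance is averaged over the outcome. Neither change is enough on its own.

The closest earlier work is on tomography with small regret by Lumbreras, Terekhov and Tomamichel [LTT24] and Lumbreras and Tomamichel [LT26]. They learn pure states by adaptive projective measurements whose infidelities, summed over the copies, are polylogarithmic in $n$. In their model this sum must grow at least logarithmically. Global gentleness needs it to tend to zero. Using weak measurements and a final repair step we bring it down to $O(\sqrt{d^3/n})$, and we show that the order $n^{-1/2}$ is optimal. Trade-offs between estimation and disturbance for collective measurements of qubit ensembles were computed in [BD01, MF06].

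Section 2 fixes notation and Section 3 states the main results. In Section 4 we prove the data-processing inequality. Section 5 contains the lower bounds and Section 6 the measurements that attain them. Section 7 discusses what remains open, and two technical proofs are deferred to Section 8.

## 2 Quantum statistics background

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.1 States and measurements

We write $\mathcal S(\mathbb C^d)$ for the states on $\mathbb C^d$, $d\geq2$, and $\mathcal S_{pure}(\mathbb C^d)$ for the pure states, which we identify with unit vectors. A measurement is a family $(M_y)$ with $\sum_yM_y^*M_y=I$. On a state $\omega$ it gives the outcome $y$ with probability $\operatorname{Tr}(M_y\omega M_y^*)$ and leaves a state proportional to $M_y\omega M_y^*$. For continuous outcomes, sums are read as integrals.

**Definition 1.** An *adaptive local measurement* (ALM) on $n$ registers consists of a bounded number of steps. In each step one register, and a measurement of that register, are chosen as a function of the earlier outcomes. A register may be chosen repeatedly. The list $Y$ of all outcomes is the *record*.

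These are the protocols of local operations and classical communication with one party per copy. Coin tosses, unitaries and the re-preparation of a register in a known state are all admissible steps. The operator belonging to a record is a product $M_y=M_{y,1}\otimes\dots\otimes M_{y,n}$.

### 2.2 Distance measures

We use the operator norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_2$ and the trace distance $\|\cdot\|_{Tr}=\frac12\|\cdot\|_1$. Disturbance is measured by
$$\Delta(\rho,\omega)=\big(1-\|\sqrt\rho\sqrt\omega\|_1^2\big)^{1/2}.$$
The following facts are standard. The function $\Delta$ is a metric that contracts under channels, and $\Delta^2$ is convex in each argument. It satisfies $\|\rho-\omega\|_{Tr}^2\le\Delta^2(\rho,\omega)\le2\|\rho-\omega\|_{Tr}$, with equality on the left for two pure states. For pure $\psi$ we have $\Delta^2(\psi,\omega)=1-\langle\psi|\omega|\psi\rangle$. Since fidelity is multiplicative,
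$$\tfrac12\min\Big\{1,\sum_i\Delta^2(\rho_i,\omega_i)\Big\}\le\Delta^2\Big(\bigotimes_i\rho_i,\bigotimes_i\omega_i\Big)\le\sum_i\Delta^2(\rho_i,\omega_i).\tag{1}$$
The fidelity is attained by a basis measurement [FC95]. Hence in some orthonormal basis
$$\Delta^2(\rho,\omega)\le\sum_j\big(\sqrt{\rho_{jj}}-\sqrt{\omega_{jj}}\big)^2.\tag{2}$$

## 3 Global gentleness with local measurements

The experimenter keeps a function $Z$ of the record and forgets the rest. The post-measurement state $(\rho^{\otimes n})_{M\to z}$ is the conditional average of the final state given $Z=z$.

**Definition 2.** The pair $(M,Z)$ is *globally $\alpha$-gentle in mean* on a set of states $\mathcal S$ if
$$\mathbb E_\rho\,\Delta^2\big(\rho^{\otimes n},(\rho^{\otimes n})_{M\to Z}\big)\le\alpha^2\qquad\text{for all }\rho\in\mathcal S.\tag{3}$$
It is *$\epsilon$-accurate* if some estimator $\hat\rho(Z)$ satisfies $\|\hat\rho-\rho\|_{Tr}\le\epsilon$ with probability at least $0.9$ for all $\rho\in\mathcal S$. We write $n_{loc}(\mathcal S)$ for the least $n$ for which an ALM has both properties.

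By Markov's inequality, (3) implies $(\alpha/\sqrt\delta,\delta)$-gentleness on the states $\rho^{\otimes n}$ in the sense of [AR19], for every $\delta>0$. For pure $\rho$ the left side of (3) does not depend on the choice of $Z$. It is then the mean squared trace distance between the sample before and after the measurement, given the whole record.

**Theorem 1 (Pure states).** For all $d\ge2$ and $0<\alpha,\epsilon\le c$,
$$c\Big(\frac{d^2}{\alpha^2\epsilon^2}+\frac{d^2}{\alpha^4}\Big)\le n_{loc}\big(\mathcal S_{pure}(\mathbb C^d)\big)\le C\Big(\frac{d^2}{\alpha^2\epsilon^2}+\frac{d^3}{\alpha^4}\Big).$$
The bound $n\ge cd^2/(\alpha^2\epsilon^2)$ also holds for arbitrary entangled measurements.

**Theorem 2 (Mixed states).** Let $0<\alpha,\epsilon\le c$ and $\ell=\log(d/(\alpha\epsilon))$.

(i) If the whole record is kept, no ALM is globally $\alpha$-gentle in mean and $\epsilon$-accurate on $\mathcal S(\mathbb C^d)$, whatever the value of $n$.

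(ii) For qubits,
$$c\Big(\frac1{\alpha^2\epsilon^2}+\frac1{\alpha^4}\Big)\le n_{loc}\big(\mathcal S(\mathbb C^2)\big)\le C\ell^5\Big(\frac1{\alpha^2\epsilon^2}+\frac1{\alpha^4}\Big).$$

(iii) For $d\ge3$,
$$\frac c{\alpha^4\epsilon^2}\le n_{loc}\big(\mathcal S(\mathbb C^d)\big)\le\frac{Cd^9\ell^5}{\alpha^4\epsilon^2}.$$

Since a pure sample survives its own tomography, it can also be enlarged.

**Corollary 3 (Local cloning).** Let $m\ge d$ and $0<\eta\le c$. An ALM receives $n$ copies of an unknown $\psi\in\mathcal S_{pure}(\mathbb C^d)$ and $m$ blank registers. The least $n$ for which its output can have fidelity at least $1-\eta$ with $\psi^{\otimes(n+m)}$ for all $\psi$ is $\Theta(d^2m/\eta^2)$.

For comparison, the optimal coherent cloner needs $\Theta(dm/\eta)$ copies [Wer98].

## 4 A data-processing inequality for adaptive local measurements

The inequality of [BJS25] assumes that every outcome is gentle on every state. Under (3) we only control typical outcomes, and only near the true state. We therefore need an inequality that applies to a subset of the records, whatever happens on the others.

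**Theorem 4.** Let $M$ be an ALM, let $0\le E_{y,i}\le M_{y,i}^*M_{y,i}$, and let $\pi$ be a probability measure on a compact set $\mathcal D$ of states. Put $e_{y,i}(\rho)=\operatorname{Tr}(\rho E_{y,i})$ and $\underline e_{y,i}=\min_{\mathcal D}e_{y,i}$. Then
$$\sum_y\Big(\int\prod_{i=1}^n\big[e_{y,i}^2-(e_{y,i}-\underline e_{y,i})^2\big]\,d\pi\Big)^{1/2}\le1.$$

Let $L_y=\prod_ie_{y,i}$ and $b<1$. Call $y$ *$b$-flat on $\mathcal D$* if $L_y>0$ and $\sum_i(1-\underline e_{y,i}/e_{y,i})^2\le b$ throughout $\mathcal D$. The theorem gives
$$\sum_{y\ b\text{-flat}}\|L_y\|_{L^2(\pi)}\le(1-b)^{-1/2}.\tag{4}$$
The proof constructs a potential that is concave in each party's variable. This method is familiar from interactive communication, see for instance [MI13].

*Proof.* For $E\ge0$ let $\underline e(E)=\min_{\rho\in\mathcal D}\operatorname{Tr}(\rho E)$, which is concave in $E$. Define
$$\Phi(E_1,\dots,E_n)=\Big(\int\prod_i\underline e(E_i)\big(2\operatorname{Tr}(\rho E_i)-\underline e(E_i)\big)\,d\pi(\rho)\Big)^{1/2}.$$
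Fix all arguments except $E=E_i$. The other factors form a nonnegative weight on $\mathcal D$. So $\Phi$ is a nonnegative multiple of
$$\sqrt{\underline e(E)\big(2\operatorname{Tr}(\bar\rho E)-\underline e(E)\big)},$$
where $\bar\rho$ is an average of states in $\mathcal D$. In particular $0\le\underline e(E)\le\operatorname{Tr}(\bar\rho E)$.

On $0\le u\le v$ the function $\sqrt{u(2v-u)}$ is concave, being a geometric mean of linear forms, and it is nondecreasing in $u$. Thus $\Phi$ is concave in $E$. It is also nonnegative and positively homogeneous, hence superadditive and monotone in $E$.

Evaluate $\Phi$ at $E_i=K_i^*K_i$, where $K_i$ is the operator applied to register $i$ so far. Initially the value is 1. A step $(N_z)$ on register $i$ splits $E_i$ into the pieces $K_i^*N_z^*N_zK_i$, which sum to $E_i$. By superadditivity (Jensen's inequality for continuous outcomes), the sum of $\Phi$ over all records never increases. Monotonicity allows us to pass to the smaller operators $E_{y,i}$. ∎

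Flatness follows from gentleness at just three points. The next lemma is proved in Section 8.

**Lemma 1.** Let $A_1,\dots,A_n\in\mathbb C^{2\times2}$, and put
$$e_i(\psi)=\|A_i\psi\|^2,\qquad L=\prod_ie_i,\qquad Q(\psi)=\prod_i|\langle\psi|A_i\psi\rangle|^2.$$
Suppose that $0<L\le(1+h)Q$ at three pure states with mutual distances at least $r$. Let $\mathcal D$ be a compact set of pure states within distance $R\ge r$ of one of them, where $R\sqrt h\le r^2/200$. Then, throughout $\mathcal D$, we have $L>0$ and
$$\sum_i(1-\underline e_i/e_i)^2\le10^4hR^2/r^4.$$

As a first application we show that both adaptivity and averaging are needed.

**Proposition 5.** Let $d=2$. Suppose that either

(a) $M$ is a non-adaptive product measurement satisfying (3) for all pure states, or

(b) $M$ is an ALM that moves every $\psi^{\otimes n}$ by at most $\alpha$ for every record.

Then the laws of the record under any two pure states are within total variation distance $C\alpha$.

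*Proof.* We may assume that $\alpha$ is small.

(a) By independence, the mean infidelities of the registers sum to at most $-\log(1-\alpha^2)\le2\alpha^2$. For a matrix $A$ with traceless part $A^0$, the average of $\|A\psi\|^2-|\langle\psi|A\psi\rangle|^2$ over uniform $\psi$ is $\|A^0\|_2^2/3$. Moreover $|\|A\psi\|-\|A\phi\||\le2\|A^0\|_2$ for any two states. So the squared Hellinger distances of the $n$ independent outcomes sum to at most $24\alpha^2$.

(b) Apply Lemma 1 with $r=1/2$, $R=1$ and $h=2\alpha^2$. Every record with $M_y\ne0$ is $C\alpha^2$-flat on any pair $\{\psi,\phi\}$. Let $\pi$ be uniform on this pair, and let $P,P'$ be the two laws. By the triangle inequality in $\mathbb R^2$, the left side of (4) is
$$\sum_y\sqrt{\Big(\frac{P(y)+P'(y)}2\Big)^2+\Big(\frac{P(y)-P'(y)}2\Big)^2}\ \ge\ \sqrt{1+\|P-P'\|_{TV}^2}.$$
The right side of (4) is at most $1+C\alpha^2$, which gives the claim. ∎

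## 5 Lower bounds for globally gentle learning

### 5.1 Pure states

We prove the lower bounds of Theorem 1. We may take $Z=Y$ and replace the estimator by a nearest pure state $\hat\psi$, which has accuracy $2\epsilon$. Steps 1 and 2 hold for arbitrary measurements.

**Step 1: reduction to a plane.** Let $\psi$ be uniform, let $u$ be a uniform unit vector orthogonal to $\psi$, and let $V=\operatorname{span}(\psi,u)$, with projector $P_V$. Given $V$, the state $\psi$ has the uniform law $\mu$ on the pure states of $V$. A $\Delta$-ball of radius $r\le1$ has $\mu$-measure $r^2$. For a pair $\omega=(V,y)$ and $\psi\in V$ define
$$g(\psi)=\langle\psi^{\otimes n}|M_y\psi^{\otimes n}\rangle,\qquad Q=|g|^2,\qquad L(\psi)=\|P_V^{\otimes n}M_y\psi^{\otimes n}\|^2,\qquad q=\int Q\,d\mu.$$

Expand $P_V^{\otimes n}=(\psi\psi^*+uu^*)^{\otimes n}$. In each term that contains $uu^*$, bound all such factors but one by $I-\psi\psi^*$, and average the remaining one. This gives
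$$\mathbb E_uP_V^{\otimes n}-(\psi\psi^*)^{\otimes n}\le\frac{I-(\psi\psi^*)^{\otimes n}}{d-1}.$$
Condition (3) says that $\sum_yQ\ge1-\alpha^2$. Therefore
$$\mathbb E_V\sum_y\int(L-Q)\,d\mu\le\eta:=\frac{\alpha^2}{d-1}.\tag{5}$$

Let $\hat\psi_V$ be the normalized projection of $\hat\psi$ onto $V$, chosen arbitrarily if the projection vanishes. If $\Delta(\hat\psi,\psi)\le2\epsilon$, then
$$\Delta^2(\hat\psi_V,\psi)\le\frac{|\langle u|\hat\psi\rangle|^2}{1-4\epsilon^2},\qquad\mathbb E_u|\langle u|\hat\psi\rangle|^2\le\frac{4\epsilon^2}{d-1}.$$
Hence $\Delta(\hat\psi_V,\psi)\le\delta:=8\epsilon/\sqrt{d-1}$ with probability at least $0.8$.

Give a set of pairs the weight $\mathbb E_V\sum_yq$, with the sum restricted to that set. Call $\omega$ *typical* if $q>0$ and
$$\int(L-Q)\,d\mu\le10\eta q,\qquad\int_{\Delta(\psi,\hat\psi_V)\le\delta}Q\,d\mu\ge q/2.$$
The first condition fails on weight at most $0.1$, by (5). The second fails on weight at most $0.4$, because $Q$ is at most the probability of $y$. So typical pairs have weight at least $0.4$.

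**Step 2: gentleness limits the resolution.** Equip the sphere of pure states of $V$ with the Fubini–Study metric. Near $\psi$ use the coordinate $z\mapsto(\psi+z\psi^\perp)/\sqrt{1+|z|^2}$. At $z=0$,
$$\partial_{\bar z}g=\sum_{i=1}^n\big\langle\psi^{\otimes(i-1)}\otimes\psi^\perp\otimes\psi^{\otimes(n-i)}\big|M_y\psi^{\otimes n}\big\rangle.$$
The Cauchy–Schwarz and Bessel inequalities give $|\partial_{\bar z}g|^2\le n(L-Q)$. The difference $|\partial_zg|^2-|\partial_{\bar z}g|^2$ is the Jacobian of the smooth map $g$ from the sphere to $\mathbb C$. It integrates to zero by Stokes' theorem. For typical $\omega$ we obtain
$$\int|\nabla g|^2d\mu=4\int|\partial_{\bar z}g|^2d\mu\le40n\eta q.$$
The two-dimensional Sobolev inequality $\|f\|_{L^2}\le C(\|f\|_{L^1}+\|\nabla f\|_{L^1})$, applied to $f=|g|^2$, now yields
$$\|Q\|_{L^2(\mu)}\le Cq(1+\sqrt{n\eta}).$$

Let $r_\omega$ be the least radius for which some closed ball $B_\omega$ has $\int_{B_\omega}Q\,d\mu=q/4$. By continuity, no ball of that radius has larger $Q$-mass. Since $q/4\le r_\omega\|Q\|_{L^2(\mu)}$, every typical pair satisfies
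$$r_0:=\frac c{1+\sqrt{n\eta}}\le r_\omega\le\delta.\tag{6}$$
For small $\epsilon$ this gives $n\eta\ge c/\delta^2\ge1$, and thus $n\ge cd^2/(\alpha^2\epsilon^2)$.

**Step 3: locality forces a fine resolution.** Now let $M$ be an ALM. Then $L$ and $Q$ have the form of Lemma 1, with $A_i=P_VM_{y,i}|_V$. Put $h=100\eta$. We claim that $\sqrt h\ge cr_0$. Together with (6) and $n\eta\geq1$, this gives $n\ge c/\eta^2\ge cd^2/\alpha^4$.

Suppose instead that $\sqrt h/r_0$ is smaller than a sufficiently small constant. For typical $\omega$, the set $\{0<L\le(1+h)Q\}$ has $Q$-mass at least $0.9q$. It therefore meets $B_\omega$, and it is not covered by two balls of radius $r_\omega$. So it contains three points at mutual distances at least $r_\omega$, one of which lies in $B_\omega$.

For $r=2^jr_0\le\delta$, $j\geq0$, let $\mathcal T_r$ be the set of typical pairs with $r\le r_\omega<2r$. Put
$$R=\min\{1,\ r^2/(400\sqrt h)\}\ge4r.$$
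Given $V$, let $\mathcal D$ be a ball of radius $R$ with uniformly random centre, and let $\pi$ be uniform on $\mathcal D$. For each $\omega\in\mathcal T_r$ we have $B_\omega\subset\mathcal D$ with probability at least $R^2/4$.

On that event, Lemma 1 with radius $2R$ shows that $y$ is $\frac14$-flat on $\mathcal D$, where $E_{y,i}=M_{y,i}^*P_VM_{y,i}$. By Cauchy–Schwarz on $B_\omega$ we also have $\|L\|_{L^2(\pi)}\ge q/(8rR)$. Averaging (4) over the centre and over $V$ shows that $\mathcal T_r$ has weight at most
$$64r/R\le C(r+\sqrt h/r).$$
Summing over $r$ gives $0.4\le C(\delta+\sqrt h/r_0)$, a contradiction. ∎

### 5.2 Mixed states

The lower bound in Theorem 2(ii) follows from Theorem 1. For (i) and (iii), let $p$ be uniform on $\mathcal I=[\frac14,\frac34]$ and let $\rho_p=\operatorname{diag}(p,1-p,0,\dots,0)$. Both proofs use the following observation.

**Lemma 2.** Let $L=\prod_ie_i$ be a product of affine functions that are nonnegative on $\mathcal I$. Let $\mathcal G\subset\mathcal I$ be measurable, of diameter at most $s$, with $\mathcal G\pm s\subset\mathcal I$. If $L>0$ and $s^2\sum_i(e_i'/e_i)^2\le3/4$ on $\mathcal G$, then $\int_{\mathcal G}L\le\frac12\int_{\mathcal I}L$.

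*Proof.* For $p\in\mathcal G$,
$$L(p+s)L(p-s)=L(p)^2\prod_i\big(1-s^2e_i'^2/e_i(p)^2\big)\ge L(p)^2/4.$$
Hence $L(p+s)+L(p-s)\ge L(p)$. The sets $\mathcal G$, $\mathcal G+s$ and $\mathcal G-s$ are disjoint up to null sets. ∎

*Proof of Theorem 2(i).* Given $y$, let $e_i(p)=\operatorname{Tr}(M_{y,i}\rho_pM_{y,i}^*)$, and let $\rho_{p,i}$ be the final state of register $i$. Call $(p,y)$ good if
$$L(p)>0,\qquad|\hat\rho_{11}-p|\le\epsilon,\qquad p\pm2\epsilon\in\mathcal I,\qquad\sum_i\Delta^2(\rho_p,\rho_{p,i})\le20\alpha^2.$$
By (1), (3) and accuracy, this has probability at least $0.8-8\epsilon>1/2$. Fix $y$ for which the set $\mathcal G$ of good $p$ has posterior probability greater than $1/2$. Let $s\le2\epsilon$ be its diameter, and choose $a<b$ in $\mathcal G$ with $b-a\ge s/2$.

Let $\theta_i$ be the larger of $\Delta(\rho_a,\rho_{a,i})$ and $\Delta(\rho_b,\rho_{b,i})$, so that $\sum_i\theta_i^2\le40\alpha^2$. Conjugate the inequality $\rho_b\le\frac ba\rho_a$ by $M_{y,i}$ and take the first diagonal entry. This gives
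$$e_i(b)(b-\theta_i)\le\tfrac ba\,e_i(a)(a+\theta_i).$$
So $e_i(b)\le(1+C\theta_i)e_i(a)$. The reverse bound follows in the same way from $\rho_a\le\frac{1-a}{1-b}\rho_b$ and the second diagonal entry.

The function $e_i$ varies by at most a factor 3 on $\mathcal I$. Therefore $s^2\sum_i(e_i'/e_i)^2\le C\alpha^2$ on $\mathcal G$, which contradicts Lemma 2. ∎

For $d\geq3$ a mixed state can have a kernel. Leakage into the kernel cannot be hidden by forgetting the record, and this is the reason for the slower rate.

*Proof of the lower bound in Theorem 2(iii).* We may assume $d=3$, by appending local channels that map into $\mathbb C^3$ and fix its states. Take $\rho=U\rho_pU^*$ with $U$ Haar distributed on $U(3)$. Put $P=\operatorname{diag}(1,1,0)$, $\Pi=P^{\otimes n}$ and $\Omega=(\sqrt{\rho_p})^{\otimes n}$. For each $y$ define
$$A_i(U)=U^*M_{y,i}U,\qquad A=\bigotimes_iA_i,\qquad G=\Pi A\Omega,\qquad L=\|A\Omega\|_2^2,\qquad Q=\|G\|_2^2.$$
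Then $L$ is the joint density of $(U,p,y)$. The fidelity of a state with $\rho^{\otimes n}$ is at most its weight on the support of $\rho^{\otimes n}$. So (3) implies $\sum_y(L-Q)\le\alpha^2$, for every choice of $Z$.

**Step 1: small rotations barely change the law.** For a $3\times3$ matrix $X$, let $\widehat X$ be the sum of its actions on the $n$ registers. Let $\partial_X$ be the derivative along $U\mapsto Ue^{tX}$ for anti-Hermitian $X$, extended complex linearly. Then $\partial_XA=[A,\widehat X]$ and $[\partial_X,\partial_{X'}]=\partial_{[X,X']}$. The adjoint of $\partial_X$ in $L^2(U(3))$ is $\partial_{X^*}$.

Let $X_j=|j\rangle\langle3|$ for $j=1,2$. We have $\widehat X_j\Pi=0$ and $\Pi\widehat X_j\widehat X_j^*\Pi\le nI$. Hence
$$\partial_{X_j}G=-\Pi\widehat X_j(I-\Pi)A\Omega,\qquad\|\partial_{X_j}G\|_2^2\le n(L-Q).$$
For $H=\sum_j[X_j,X_j^*]=\operatorname{diag}(1,1,-2)$ we have $\partial_HG=nG-nG=0$. Integration by parts gives
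$$\sum_j\int\|\partial_{X_j^*}G\|_2^2\,dU=\sum_j\int\|\partial_{X_j}G\|_2^2\,dU.$$
Thus each of the four rotations $O=\exp(\pm r(X_j-X_j^*))$ satisfies
$$\sum_y\int\|G(UO)-G(U)\|_2^2\,dU\le6nr^2\alpha^2.$$
Since $(\sqrt L-\sqrt Q)^2\le L-Q$, the densities $L(U)$ and $L(UO)$ have Hellinger distance at most $2\alpha+r\alpha\sqrt{6n}$. Choose $r=10^{-3}/(1+\alpha\sqrt n)$. For $\alpha\le10^{-3}$ their total variation distance is then at most $0.005$.

Put $h=10^3\alpha^2$. The condition $0<L\le(1+h)Q$ fails at $U$ with probability at most $0.002$. With probability at least $0.9$ it therefore holds at $U$ and at all four points $UO$.

**Step 2: the factors of the likelihood depend weakly on $p$.** On this event, the product structure and $\frac14P\le\rho_p\le\frac34P$ give numbers $\theta_i$ with $\sum_i\theta_i^2\le15h$ such that
$$\|(I-P)O^*A_iOP\|_2\le\theta_i\|A_iOP\|_2$$
for $O=I$ and the four rotations. Fix $i$, write $A_i=(a_{kl})$, and let $b$ be the largest of the five numbers $\|A_iOP\|_2$. For $\{j,k\}=\{1,2\}$, the following numbers have modulus at most $\theta_ib$:
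$$a_{3k},\qquad a_{3k}\cos r\pm a_{jk}\sin r,\qquad a_{3j}\cos^2r\pm(a_{jj}-a_{33})\sin r\cos r-a_{j3}\sin^2r.$$
Taking sums and differences shows that $|a_{jk}|$, $|a_{jj}-a_{33}|$ and $r|a_{j3}|$ are at most $C\theta_ib/r$. Hence $\|(A_i-a_{33}I)OP\|_2\le C\theta_ib/r$ for all five $O$.

If $\theta_i/r$ is below a small constant, it follows that $b\le2|a_{33}|$. The first two columns of $A_i$ then have squared norm $|a_{33}|^2(1+O(\theta_i/r))$. So $e_i(p)=\operatorname{Tr}(A_i\rho_pA_i^*)$ satisfies $|e_i'|/e_i\le C\theta_i/r$. For larger $\theta_i/r$ the same bound holds because $|e_i'|/e_i\le4$ on $\mathcal I$. Altogether,
$$\sum_i(e_i'/e_i)^2\le C\alpha^2(1+n\alpha^2).\tag{7}$$

**Step 3: conclusion.** With probability greater than $1/2$ we have (7), $|(U^*\hat\rho U)_{11}-p|\le\epsilon$ and $p\pm2\epsilon\in\mathcal I$. Fix $(U,y)$ for which the conditional probability of this event exceeds $1/2$. Lemma 2 with $s=2\epsilon$ forces $\epsilon^2\alpha^2(1+n\alpha^2)\ge c$. Therefore $n\ge c/(\alpha^4\epsilon^2)$. ∎

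## 6 Attainability: filtering and repair

### 6.1 The filter measurement

The quantum Label Switch of [BJS25] takes a little information from every copy. We instead concentrate the information, and nearly all of the damage, on a few copies.

Let $0\le F\le I$ and $0<\gamma\le1/2$. For $u$ uniform on the unit sphere of $\mathbb C^d$ put $B_u=\sqrt{(I+d\,uu^*)/2}$, so that $\int B_u^2\,du=I$. The *filter measurement* has the operators
$$M_0=\sqrt{I-\gamma F^2}\quad\text{(silence)},\qquad M_u=\sqrt\gamma\,B_uF\quad\text{(click at }u).$$
Filters of this kind are used in postselected metrology [JA22].

Apply the measurement to $\nu$ copies of $\rho$, and let $u_1,\dots,u_k$ be the clicks. Define
$$S=\gamma\nu F\rho F,\qquad\hat S=2(d+1)\sum_{j=1}^ku_ju_j^*-\frac{2d+1}d\,kI,\qquad W=\Big\|\sum_{j=1}^kB_{u_j}^2\Big\|.$$

**Lemma 3.** (i) For $s\ge0$, with probability at least $1-e^{-s}$,
$$\|\hat S-S\|+|k-\operatorname{Tr}S|\le C\big(\sqrt{(d+s)\operatorname{Tr}S}+d+s\big),\qquad W\le C(\operatorname{Tr}S+d+s).$$

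(ii) The state $\rho'$ of a silent copy satisfies $\nu\Delta^2(\rho,\rho')\le2\gamma\operatorname{Tr}S$.

The proof is in Section 8. For a fixed expected number $\operatorname{Tr}S$ of clicks, the total damage to the silent copies vanishes as $\gamma\to0$. The clicked copies are repaired once a good estimate $v$ is known. The next lemma is a form of measurement reversal [KU99] that uses the estimate to make the error of second order.

**Lemma 4.** Let $K$ be invertible, with two smallest singular values $s_1,s_2$. Let $v$ be a unit vector with $\|Kv\|^2\le s_1s_2$. There is a measurement, depending only on $K$ and $v$, with the following property. For every unit vector $\psi$, it turns $K\psi/\|K\psi\|$ into a state $\psi'$ with
$$\mathbb E\,\Delta^2(\psi,\psi')\le\frac{\|w\|^2\|Kw\|^2}{\|K\psi\|^2},\qquad w=(I-vv^*)\psi.$$

*Proof.* Put $a=\|Kv\|$, $e=Kv/a$ and $\Pi=I-ee^*$. For $f\perp v$,
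$$a\|\Pi Kf\|=\|Kv\wedge Kf\|\ge s_1s_2\|f\|\ge a^2\|f\|.$$
So the rules $\Gamma e=v$ and $\Gamma\Pi Kf=af$ for $f\perp v$ define a contraction $\Gamma$, with $I-\Gamma^*\Gamma\le\Pi$. Complete it to a measurement by the operators $|v\rangle\langle j|\sqrt{I-\Gamma^*\Gamma}$, $1\le j\le d$.

We have $\Gamma K\psi=a\psi+\langle e|Kw\rangle v$. The component of this vector orthogonal to $\psi$ has squared norm $\|w\|^2|\langle e|Kw\rangle|^2$. The other outcomes prepare $v$, whose infidelity is $\|w\|^2$. Their total unnormalized weight is at most $\|\Pi K\psi\|^2=\|\Pi Kw\|^2$. Add the two contributions and divide by $\|K\psi\|^2$. ∎

### 6.2 Tomography of pure states

**Proposition 6.** For every integer $T\ge0$ and $0<\gamma\le1/2$ there is an ALM on $n\le Cd4^T/\gamma$ copies whose estimate $v$ and final states $\psi_i$ satisfy, for every pure $\psi$,
$$\mathbb E\,\Delta^2(v,\psi)\le4^{-T},\qquad\mathbb E\sum_{i=1}^n\Delta^2(\psi,\psi_i)\le Cd(\gamma+4^{-T}).$$

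Choose $\gamma=c\alpha^2/d$ and $4^{-T}$ of order $c\min\{\epsilon^2,\alpha^2/d\}$. By (1) and Markov's inequality, this proves the upper bound of Theorem 1.

*Proof.* Let $\Lambda\geq1$ be a large constant, let $\lambda_t=2^{-t}$, and let $v_0$ be any unit vector. In round $t=0,\dots,T$, apply the filter measurement to $\nu_t$ fresh copies, with
$$F_t=I-(1-\lambda_t)v_tv_t^*,\qquad\nu_t=\lceil\Lambda d\,2^{T+t}/\gamma\rceil,\qquad\gamma_t=\Lambda d\,4^t/\nu_t\le\gamma2^{t-T}.$$
Let $v_{t+1}$ be a unit vector $f$ minimizing $\|\hat S_t-\Lambda d\,4^tF_tff^*F_t\|$. The final estimate is $v=v_{T+1}$.

A copy that clicked at $u$ in round $t$ has undergone $K=B_uF_t$. If $\|Kv\|^2\le\lambda_t/2$, repair it by Lemma 4. This is allowed, since $K^*K\ge F_t^2/2$ gives $s_1s_2\ge\lambda_t/2$. Otherwise re-prepare the copy in the state $v$.

**Estimation error.** Put $x_t=\Delta^2(v_t,\psi)$ and $z_t=4^tx_t$. Then $\operatorname{Tr}S_t\le\Lambda d(1+z_t)$.

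Write $H=v_{t+1}v_{t+1}^*-\psi\psi^*$ in blocks with respect to $v_t$ and $v_t^\perp$. The block on $v_t^\perp$ has norm at most $\|F_tHF_t\|$, and it has at most one eigenvalue of each sign. Since $\operatorname{Tr}H=0$, the entry $\langle v_t|Hv_t\rangle$ obeys the same bound. The off-diagonal part has norm at most $\|F_tHF_t\|/\lambda_t$. Hence
$$\sqrt{x_{t+1}}=\|H\|\le\frac{2\|F_tHF_t\|}{\lambda_t}\le\frac{4\lambda_t\|\hat S_t-S_t\|}{\Lambda d}.$$
Integrating the tail bound of Lemma 3, conditionally on the earlier rounds, gives
$$\|z_{t+1}\|_{L^3}\le\frac C\Lambda\big(1+\|z_t\|_{L^3}\big),$$
with $C$ independent of $\Lambda$. Fix $\Lambda\ge2C$. Induction and a second use of Lemma 3 yield
$$\|x_t\|_{L^3}\le4^{-t},\qquad\|W_t\|_{L^3}\le Cd.\tag{8}$$
This proves the bound on $x:=x_{T+1}=\Delta^2(v,\psi)$.

**Silent copies.** By Lemma 3(ii) they contribute at most $\sum_t2\gamma_t\mathbb E\operatorname{Tr}S_t\le Cd\gamma$.

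**Clicked copies.** Condition on the outcomes of all filter measurements, and put $w=(I-vv^*)\psi$. For a click in round $t$ we have $\|K\psi\|^2\ge\lambda_t^2/2$. A repaired copy therefore costs at most $2x\|Kw\|^2/\lambda_t^2$. A re-prepared copy costs $x\le2x\|Kv\|^2/\lambda_t$. Summing over the clicks of round $t$,
$$\sum\|Kw\|^2\le W_tx,\qquad\sum\|Kv\|^2\le W_t\|F_tv\|^2\le W_t(\lambda_t^2+2x_t+2x).$$
By Hölder's inequality and (8), these clicks cost at most $Cd\,4^{-T}(4^{t-T}+2^{-t})$ in expectation. The sum over $t$ is at most $Cd\,4^{-T}$. ∎

### 6.3 Tomography of mixed states

For mixed states we prove a more general statement: any local procedure can be run without noticeably changing a larger sample.

**Proposition 7.** Let $\mathcal A$ be an ALM on $m$ copies, let $0<\alpha\le1$, and put $\ell=\log(2dm/\alpha)$. There is an ALM on
$$n\le Cd^6(m+d^3)\ell^5/\alpha^4$$
copies, with a retained outcome $Z$, that is globally $\alpha$-gentle in mean on $\mathcal S(\mathbb C^d)$. One component of $Z$ has exactly the law of the outcome of $\mathcal A$.

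We first learn $\rho+\lambda I$ up to a constant factor, by a recursion like the private preconditioning of [KLSU19]. We then replace the used copies by an estimate and forget their positions, an idea from classical sample amplification [AGSV20].

For $\sigma>0$, working in an eigenbasis of $\sigma$, define the Hilbert norm
$$\|H\|_\sigma^2=\sum_{j,k}\frac{2|H_{jk}|^2}{\sigma_{jj}+\sigma_{kk}}.$$

**Lemma 5.** Suppose that $\lambda>0$ and
$$\tfrac12(\rho+\lambda I)\le\sigma\le2(\rho+\lambda I).\tag{9}$$
Let $\tau\le2\sigma$ be a state and let $0\le\beta\le1$. Then
$$\Delta^2\big(\rho,(1-\beta)\rho+\beta\tau\big)\le4\beta^2\|\tau-\rho\|_\sigma^2+8\beta d\lambda.$$
The last term can be omitted if $\rho\ge\lambda I$.

*Proof.* Put $H=\tau-\rho$ and use the basis of (2). The $j$-th term there is at most $\min\{\beta^2H_{jj}^2/\rho_{jj},\beta|H_{jj}|\}$. If $\rho_{jj}<\lambda$, then $|H_{jj}|\le8\lambda$. Otherwise $\sigma_{jj}\le4\rho_{jj}$.

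It remains to show that $\chi:=\sum_jH_{jj}^2/\sigma_{jj}\le\|H\|_\sigma^2$. For $D=\operatorname{diag}(H_{jj}/\sigma_{jj})$ we have $\chi=\operatorname{Tr}(DH)=\operatorname{Tr}(\sigma D^2)$. Cauchy–Schwarz in the eigenbasis of $\sigma$ gives $\operatorname{Tr}(DH)^2\le\|H\|_\sigma^2\operatorname{Tr}(\sigma D^2)$. ∎

*Proof of Proposition 7.* We use $T+1$ blocks of $\nu$ copies. Put $\lambda_t=2^{-t}$, $\lambda=\lambda_T$ and $J=\lceil C_0d(d+s)\rceil$, where $C_0$ is a large constant. The parameters $s,T,\nu$ are chosen at the end.

**Preconditioning.** Start with $\sigma_0=I$. On block $t<T$ apply the filter measurement with
$$F_t=\sqrt{\lambda_t}\,\sigma_t^{-1/2},\qquad\gamma_t=J/(\nu\lambda_t),$$
so that $S_t=J\sigma_t^{-1/2}\rho\sigma_t^{-1/2}$. Let $\hat\rho_t$ be a state minimizing $\|\hat S_t-J\sigma_t^{-1/2}\hat\rho_t\sigma_t^{-1/2}\|$, and set $\sigma_{t+1}=\hat\rho_t+\lambda_{t+1}I$. Then $F_t\le I$ in every round.

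Condition (9) holds for $(\sigma_0,\lambda_0)$. Suppose it holds for $(\sigma_t,\lambda_t)$, so that $\operatorname{Tr}S_t\le2dJ$. By Lemma 3, except with probability $e^{-s}$, there are at most $3dJ$ clicks and $\|\hat S_t-S_t\|\le J/32$. In that case
$$\pm(\hat\rho_t-\rho)\le\sigma_t/16\le(\rho+\lambda_{t+1}I)/4,$$
so (9) holds at $t+1$. Let $\mathcal E$ be the event that all rounds succeed in this way. Its probability is at least $1-Te^{-s}$. Put $\sigma=\sigma_T$.

**Sampling.** Put $N=m+3dJ$ and select $2N$ copies of the last block uniformly at random. Run $\mathcal A$ on $m$ of them. Use $N$ others to estimate the entries of $\rho$ in the eigenbasis of $\sigma$. To do so, measure each of the $d^2$ observables
$$|j\rangle\langle j|,\qquad|j\rangle\langle k|+|k\rangle\langle j|,\qquad i|j\rangle\langle k|-i|k\rangle\langle j|\qquad(j<k)$$
on $\lfloor N/d^2\rfloor$ copies. On $\mathcal E$, their second moments are at most $\rho_{jj}+\rho_{kk}\le2(\sigma_{jj}+\sigma_{kk})$, with $k=j$ for the first type.

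Let $\tau$ be the projection of the resulting unbiased estimate, in $\|\cdot\|_\sigma$, onto the convex set of states bounded by $2\sigma$. This set is nonempty, and on $\mathcal E$ it contains $\rho$. So, given any preconditioning outcome in $\mathcal E$,
$$\mathbb E\|\tau-\rho\|_\sigma^2\le Cd^4/N.$$

**Replacement.** Mark all clicked or selected copies, and put $\beta=4N/\nu$. For each block draw an independent $\operatorname{Bin}(\nu,\beta)$ variable. If it exceeds the number of marked copies in the block, mark further copies uniformly at random until the two numbers agree. Re-prepare every marked copy in the state $\tau$.

Let $Z$ consist of the lists of click vectors and the measurement outcomes of the sampling stage. The positions, the binomial variables and the outcomes of re-preparation are forgotten.

**Gentleness.** Condition on a value of $Z$ in $\mathcal E$. The initially marked sets are independent and uniform of their given sizes, which are at most $2N$. Each binomial variable is below $2N$ with probability at most $e^{-N/2}$. So, up to total variation distance $(T+1)e^{-N/2}$, all copies are marked independently with probability $\beta$. The post-measurement state is therefore within that trace distance of
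$$\bigotimes_{t=0}^T\big((1-\beta)\rho_t'+\beta\tau\big)^{\otimes\nu},$$
where $\rho_t'$ is the silent state of round $t$ and $\rho_T'=\rho$.

By contractivity, (1) and Lemma 3(ii), replacing every $\rho'_t$ by $\rho$ moves this state by a squared distance of at most $\sum_t2\gamma_t\operatorname{Tr}S_t\le4dJ^2/(\nu\lambda)$. Now apply Lemma 5, (1) and the triangle inequality, and note that $N\geq2s$. The left side of (3) is at most
$$C\Big[\frac{dJ^2}{\nu\lambda}+(T+1)\Big(e^{-s}+\frac{d^4N}\nu+Nd\lambda\Big)\Big].\tag{10}$$

For a large constant $\Lambda$, take $s=\Lambda\ell$, the least $T$ with $\lambda\le\alpha^2/(\Lambda\ell dN)$, and $\nu=\lceil\Lambda dJ^2/(\lambda\alpha^2)\rceil$. Then $\gamma_t\le1/2$, $\beta\le1$, $\nu\ge d^4/\lambda$ and $T+1\le C(\ell+\log\Lambda)$. So (10) is at most $C\alpha^2(\log\Lambda)/\Lambda\le\alpha^2$. The total $n=(T+1)\nu$ has the stated size. ∎

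*Proof of the upper bounds in Theorem 2.* Lemma 3 with $F=I$ and $\gamma=1/2$ gives a procedure $\mathcal A$ on $m=\lceil Cd^3/\epsilon^2\rceil$ copies that has trace error at most $\epsilon$ with probability at least $0.95$. Proposition 7 then proves (iii).

For qubits we modify the protocol. Take the least $T$ with
$$\lambda\le\min\{\epsilon^2/8,\ \alpha^2/(\Lambda\ell J)\},$$
and keep the formulas for $s$, $J$ and $\nu$. After preconditioning there are two cases.

- If $\sigma\ge4\lambda I$, proceed as before. On $\mathcal E$ we have $\rho\ge\lambda I$, so the term $Nd\lambda$ is absent from (10).
- Otherwise skip $\mathcal A$, put $N=3dJ$, and output the top eigenvector of $\sigma$. On $\mathcal E$, the weight of $\rho$ on the other eigenvector is at most $8\lambda\le\epsilon^2$, so the trace error is at most $\epsilon$. Here $Nd\lambda\le C\alpha^2/(\Lambda\ell)$.

In both cases $N\le C/\lambda$. For large $\Lambda$, the bound (10) is again at most $\alpha^2$, and the estimate succeeds with probability at least $0.9$. Finally $n=(T+1)\nu\le C\ell^5(\alpha^{-2}\epsilon^{-2}+\alpha^{-4})$. ∎

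### 6.4 Cloning by local operations

*Proof of Corollary 3.* For the upper bound, apply Proposition 6 with $\gamma=c\eta/d$ and $4^{-T}$ of order $c\eta/m$. Prepare the blank registers in the state $v$. By (1), the infidelity is at most $Cd(\gamma+4^{-T})+m4^{-T}\le\eta$.

Conversely, steps on the blank registers are coin tosses with known probabilities. A cloner therefore induces an ALM on the first $n$ registers that satisfies (3) with $\alpha^2=\eta$. The final states $\phi_1,\dots,\phi_m$ of the blank registers are known functions of the record. By (1), $\sum_j\Delta^2(\phi_j,\psi)\le40\eta$ with probability at least $0.95$. A randomly chosen $\phi_j$ is thus $\epsilon$-accurate with $\epsilon^2=800\eta/m$. Theorem 1 gives $n\ge cd^2m/\eta^2$. ∎

## 7 Discussion

### 7.1 From entangled to local measurements

Table 1 collects the rates in fixed dimension. For entangled measurements the lower bound is in Theorem 1. The upper bound follows by cloning $m=O(\epsilon^{-2})$ further copies and measuring them, since coherent cloning to infidelity $\alpha^2$ takes $O(md^2/\alpha^2)$ copies [Wer98, FGSS26, JSO26].

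| States | Adaptive local, whole record kept | Adaptive local, forgetting allowed | Entangled, forgetting allowed |
|---|---|---|---|
| Pure | $\alpha^{-2}\epsilon^{-2}+\alpha^{-4}$ | $\alpha^{-2}\epsilon^{-2}+\alpha^{-4}$ | $\alpha^{-2}\epsilon^{-2}$ |
| All, $d=2$ | impossible | $\alpha^{-2}\epsilon^{-2}+\alpha^{-4}$ (†) | $\alpha^{-2}\epsilon^{-2}$ |
| All, $d\ge3$ | impossible | $\alpha^{-4}\epsilon^{-2}$ (†) | $\alpha^{-2}\epsilon^{-2}$ |

*Table 1. Copies needed for tomography that is globally $\alpha$-gentle in mean. Entries marked (†) hold up to logarithmic factors.*

The term $\alpha^{-4}$ has a simple interpretation. To undo its own damage, a local procedure learns the state to accuracy about $\alpha$, even when only a rough estimate is wanted.

### 7.2 Open questions

For pure states, the coefficient of $\alpha^{-4}$ lies between $d^2$ and $d^3$. We have not closed this gap, and we expect $d^3$ to be correct. For mixed states we have not optimized the power of $d$ or the logarithms. Our guarantee for mixed states concerns the state of the sample itself, and makes no claim about its correlations with a purifying system.

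## 8 Additional proofs

*Proof of Lemma 1.* Let $a,b,c$ be unit vectors representing the three states, with $\mathcal D$ within distance $R$ of $a$. For $f\in\{a,b,c\}$ write $A_if=\kappa_ff'$, where $\kappa_f=\langle f|A_if\rangle\ne0$ and $f'-f\perp f$. At $f$, the ratio $L/Q$ is the product over $i$ of $1+\|f'-f\|^2$. Hence $\theta_i=\max_f\|f'-f\|$ satisfies $\theta_i\le\sqrt h\le r/10$ and $\sum_i\theta_i^2\le3h$.

Fix $i$ and drop the index. Let $[\cdot,\cdot]$ be the determinant on $\mathbb C^2$, so that $|[f,g]|=\Delta(f,g)$ for unit vectors. We have
$$[a,c]\det A=\kappa_a\kappa_c[a',c'],\qquad[b,c]\det A=\kappa_b\kappa_c[b',c'].$$
The ratios $[a',c']/[a,c]$ and $[b',c']/[b,c]$ are within $3\theta/r$ of 1. Therefore $|\kappa_b/\kappa_a-1|\le9\theta/r$. With $A'=A/\kappa_a$, it follows that
$$\|A'a-a\|\le\theta,\qquad\|A'b-b\|\le11\theta/r.$$

Any $\psi\in\mathcal D$ can be written as $\psi=sa+tb$ with $|t|=\Delta(\psi,a)/\Delta(a,b)\le R/r$ and $|s|\le2R/r$. Thus
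$$\|A'\psi-\psi\|\le\xi:=13\theta R/r^2<1.$$
So $e>0$ on $\mathcal D$, and $1-\underline e/e\le1-\big(\frac{1-\xi}{1+\xi}\big)^2\le4\xi$. Squaring and summing over $i$ proves the lemma. ∎

*Proof of Lemma 3.* (i) We adapt the net argument for the uniform measurement in [GKKT20]. Each copy clicks at $u$ with density $(\operatorname{Tr}S+d\langle u|Su\rangle)/(2\nu)$. Put $X=d\sum_ju_ju_j^*$. The identity
$$\int uu^*\langle u|Su\rangle\,du=\frac{S+I\operatorname{Tr}S}{d(d+1)}$$
gives $\mathbb Ek=\operatorname{Tr}S$ and
$$\mathbb EX=\frac{(2d+1)I\operatorname{Tr}S+dS}{2(d+1)}.$$
Hence $\mathbb E\hat S=S$.

For a unit vector $f$, the quantity $\langle f|Xf\rangle$ is a sum of $\nu$ independent nonnegative variables. We have $\int(d|\langle f|u\rangle|^2)^j\,du\le j!$. By Hölder's inequality, the $j$-th moments of these variables sum to at most
$$(j+1)!\operatorname{Tr}S\le\frac{j!}2\,(8\operatorname{Tr}S)\,2^{j-2}.$$
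Under this moment condition, Bernstein's inequality [BLM13, Theorem 2.10] bounds the deviation from the mean by $4\sqrt{t\operatorname{Tr}S}+2t$, except with probability $2e^{-t}$. The same bound holds for $k$.

Take a union bound over a $\frac14$-net of at most $9^{2d}$ unit vectors, with $t=C(d+s)$. This bounds $\|X-\mathbb EX\|$ and $|k-\mathbb Ek|$ as required. Since $W=(k+\|X\|)/2$, both claims follow.

(ii) Applying $M_0$ to a purification of $\rho$ gives
$$\Delta^2(\rho,\rho')\le1-\frac{\operatorname{Tr}(\rho M_0)^2}{\operatorname{Tr}(\rho M_0^2)}\le2\operatorname{Tr}\big(\rho(I-M_0)^2\big)\le2\gamma^2\operatorname{Tr}(\rho F^2).$$
Here we used $M_0^2\ge I/2$ and $(I-M_0)^2\le\gamma^2F^2$. Multiply by $\nu$. ∎
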